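\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm,dsfont,hyperref}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\av}[1]{\langle #1\rangle_T}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\one}{\mathds{1}}
\newcommand{\rr}{\,\|\,}
\newcommand{\rhobar}{\overline{\rho}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DH}{\Delta^{\rm H}}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{proofy}{Proof}

\begin{document}

\title{Two-sided second laws for observational entropy in isolated quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We bound from both sides the mean amount by which observational entropy falls short of equilibrium in a finite-dimensional isolated quantum system, for the worst measurement with $m$ outcomes. For every Hamiltonian and averaging time, this deficit lies between $K/10$ and $(332+16\log b)K$ if the state is pure. Here $K$ is the probability that can be paired off between energy levels using $m-1$ frequency windows, and $b$ measures spectral crowding, with $b\le m-1$ at infinite time. The upper bound also holds for mixed states. Its logarithm is necessary, but disappears if relative entropy is replaced by squared Hellinger distance. For nondegenerate gaps and infinite time, the deficit is at most $\log(1+\Lambda_m)\le\log 2$, where $\Lambda_m$ is the sum of the $m$ largest level populations. This strengthens the entropy increase theorem of Schindler \textit{et al.} and the bound that follows from Meier \textit{et al.} For rationally independent energies and infinite time, the deficit is at most $(1-\gamma)\min\{1,\sqrt{m/d_2}\}$, with $d_2$ the effective dimension and $\gamma$ Euler's constant, and this is asymptotically attained at every ratio $m/d_2\le1$.
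\end{abstract}

\maketitle

\section{Introduction}

An isolated quantum system never reaches a stationary state, yet coarse observations of it usually settle down. A statistical theory of the second law should say when this happens, and how coarse the observations must be. Equilibration theorems~\cite{reimann,linden,short,shortfarrelly,reimannkastner} supply sufficient conditions, typically that many levels are occupied and few energy gaps coincide.

Observational entropy (OE)~\cite{vn,safranek} turns such results into statements about entropy. Schindler, Strasberg, Galke, Winter, and Jabbour~\cite{source} defined the OE of a state $\rho$, for a measurement $M$ and prior $\tau$, as $S_M^\tau(\rho)=S(\tau)-D_M(\rho\rr\tau)$, with $D_M$ the measured relative entropy. With a bar denoting the infinite time average, they observed that
\begin{equation}\label{eq:split}
S(\tau)-\overline{S_M^\tau(\rho)}=\overline{D_M(\rho\rr\rhobar)}+D_M(\rhobar\rr\tau).
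\end{equation}
The last term is static and depends on the choice of prior. The dynamics is in the first term on the right, and their main entropy increase theorem~\cite[Sec.~VII]{source} concerns this term. For nondegenerate energies and gaps, and $m$ outcomes,
\begin{equation}\label{eq:old}
\overline{D_M(\rho\rr\rhobar)}\le\epsilon\log m+g(\epsilon),\qquad\epsilon=\frac{m}{4\sqrt{d_2}},
\end{equation}
where $g(\epsilon)=(1+\epsilon)\log(1+\epsilon)-\epsilon\log\epsilon$ and $d_2$ is the effective dimension. They asked for bounds in further regimes.

The strongest earlier general bound known to us follows from Meier \textit{et al.}~\cite[Thm.~1]{meier}. If $N$ is the largest gap degeneracy and $h_2$ the binary entropy, it reads
\begin{equation}\label{eq:meier}
\overline{D_M(\rho\rr\rhobar)}\le\eta\log(m-1)+h_2(\eta),
\end{equation}
provided $\eta=\frac12\sqrt{mN/d_2}<\frac12$. Both \eqref{eq:old} and \eqref{eq:meier} apply entropy continuity to a trace distance estimate, and neither comes with a converse.

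Here we identify a quantity $K$, built from the energies and their populations, that controls the worst $m$-outcome measurement from above and below. No assumption on the spectrum is needed, and the averaging time may be finite. The upper bounds hold for all states and the lower bounds for pure states. The two sides agree up to a logarithm, which is necessary, and in Hellinger distance they agree up to a constant. Under the hypotheses of \eqref{eq:old} we find the exact order of the infinite-time deficit for every pure state. For rationally independent energies we also find the optimal constant in terms of $m/d_2$.

The paper is organized as follows. Sec.~\ref{sec:def} motivates and defines $K$, and Sec.~\ref{sec:laws} states the second laws. Sec.~\ref{sec:cases} treats special cases, including equilibration times. Sec.~\ref{sec:conc} discusses related work and open questions. All proofs are collected in App.~\ref{app}.

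\medskip
\paragraph*{Notation and conventions.}
Hilbert spaces are finite-dimensional, $\hbar=1$, logarithms are natural, and $\rho(t)=e^{-iHt}\rho\,e^{iHt}$. The distinct populated energies are $E_1,\dots,E_d$, with $d\ge2$. They may be degenerate, with eigenprojectors $P_j$. Their populations $\lambda_j=\tr P_j\rho>0$ are listed in nonincreasing order, and $\lambda_j=0$ for $j>d$. Then $\rhobar=\sum_jP_j\rho P_j$. We put $d_2=1/\sum_j\lambda_j^2$, which equals $1/\tr\rhobar^2$ for pure states or nondegenerate energies, and
\begin{equation}
\Lambda_m=\lambda_1+\dots+\lambda_m,\quad R_m=\lambda_2+\dots+\lambda_m .
\end{equation}
By Cauchy--Schwarz, $\Lambda_m\le\min\{1,\sqrt{m/d_2}\}$.

A measurement is a POVM $M=(M_x)_x$. We write $p_x(t)=\tr M_x\rho(t)$ and $q_x=\tr M_x\rhobar$, so that $D_M(\rho(t)\rr\rhobar)=\sum_xp_x\log(p_x/q_x)$. Outcomes with $q_x=0$ never occur and are omitted. The average over $[-T/2,T/2]$ is $\av{\bullet}$, where $0<T\le\infty$. Since populations are conserved, all results hold equally on $[0,T]$. For $m\ge2$ we study
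\begin{align}
\Delta_m(T)&=\sup_M\,\av{D_M(\rho(t)\rr\rhobar)},\\
\DH_m(T)&=\sup_M\,\Big\langle\sum_x\big(\sqrt{p_x(t)}-\sqrt{q_x}\big)^2\Big\rangle_T,
\end{align}
with suprema over time-independent POVMs having at most $m$ outcomes. Thus $\Delta_m(T)$ is the worst mean deficit of OE below its maximum for the prior $\rhobar$. We abbreviate $\Delta_m=\Delta_m(\infty)$.

\section{Definition}\label{sec:def}

A superposition of two levels beats at the frequency $|E_j-E_k|$, which we call their gap. One measurement outcome can follow this beat, and the entropy deficit it reveals is of the order of the smaller population. The same outcome can follow many pairs at once if their beats stay in phase, which requires their gaps to agree to within about $1/T$. A level may be shared among several pairs, but its population can be spent only once. With one outcome kept to complete the POVM, $m-1$ frequencies can be followed.

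This suggests the following definition. A \emph{window} is a closed interval of length $1/T$, or a point if $T=\infty$. A \emph{pairing} assigns weights $w_{jk}=w_{kj}\ge0$ to pairs of distinct levels, subject to
\begin{equation}\label{eq:cap}
\sum_{k\ne j}w_{jk}\le\lambda_j\quad\text{for all }j.
\end{equation}
Its mass is $|w|=\sum_{j<k}w_{jk}\le\frac12$. The \emph{resonant mass} is
\begin{equation}
K_m(T)=\max\,|w| ,
\end{equation}
the maximum being over pairings for which all gaps with $w_{jk}>0$ lie in a union of $m-1$ windows.

We also need two counts. Let $N$ be the largest number of ordered pairs $j\ne k$ with $E_j-E_k$ in a single window, and $n$ the largest number of populated energies in a single window. Set
\begin{equation}
b=\min\{N,(m-1)n\}.
\end{equation}
At $T=\infty$ one has $n=1$, and $N$ is the largest gap degeneracy. ``Nondegenerate gaps'' means that $N=1$ at $T=\infty$.

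\section{Second laws}\label{sec:laws}

\subsubsection{Arbitrary spectra}

The main result is that no measurement does much better than the strategy just described.

\begin{thm}\label{thm:main}
For every Hamiltonian, every state, every $m\ge2$, and every $0<T\le\infty$,
\begin{align}
\Delta_m(T)&\le(332+16\log b)\,K_m(T),\label{eq:up}\\
\DH_m(T)&\le288\,K_m(T).\label{eq:upH}
\end{align}
If the state is pure, then also
\begin{equation}\label{eq:low}
\Delta_m(T)\ge\frac{K_m(T)}{10},\qquad\DH_m(T)\ge\frac{K_m(T)}{20},
\end{equation}
and $\Delta_m\ge(1-\log2)K_m(\infty)$.
\end{thm}

See Proofs~\ref{pf:red}--\ref{pf:low}. The idea behind the upper bounds is to remove levels of total population $O(K_m)$, after which no single frequency carries more than $O(K_m/m)$. The remaining levels are handled by a variance estimate, and the removed ones cost only a logarithm.

For any sequence of pure states, with $H$, $m$, and $T$ allowed to vary, the outcome distributions of all $m$-outcome measurements therefore equilibrate uniformly \emph{if and only if} $K_m(T)\to0$. The same criterion holds for the entropy deficit whenever $b$ is bounded. At infinite time this covers every Hamiltonian if $m$ is bounded, and every $m$ if the gap degeneracy is bounded.

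Some restriction on the state is needed in \eqref{eq:low}, since a stationary mixture has no deficit. Every list of populations is realized by a pure state, however, so \eqref{eq:low} limits any bound that depends only on energies and populations.

\subsubsection{Few coincident gaps}

When $N$ is small there is a simpler bound with better constants (see Proof~\ref{pf:gaps}). Let $c_T=14$ for finite $T$, and $c_\infty=1$.

\begin{thm}\label{thm:gaps}
For every Hamiltonian and every state,
\begin{equation}\label{eq:gaps}
\Delta_m(T)\le\log\big(1+c_TN\min\{\Lambda_m,4R_m\}\big).
\end{equation}
In particular, for nondegenerate gaps,
\begin{equation}\label{eq:bit}
\Delta_m\le\log(1+\Lambda_m)\le\min\big\{\log2,\sqrt{m/d_2}\big\},
\end{equation}
and if in addition the state is pure,
\begin{equation}\label{eq:order}
R_m/7\le\Delta_m\le4R_m .
\end{equation}
\end{thm}

For nondegenerate gaps, then, \eqref{eq:split} gives
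\begin{equation}
S_M^\tau(\rhobar)-\log(1+\Lambda_m)\le\overline{S_M^\tau(\rho)}\le S_M^\tau(\rhobar)
\end{equation}
for every prior with $D_M(\rhobar\rr\tau)<\infty$. Time-averaged OE is within one bit of its equilibrium value, however fine the measurement and however small the system. This holds in particular in the mesoscopic regime, where the bounds of~\cite{source} were found to be uninformative. By Markov's inequality, the fraction of time during which $D_M(\rho(t)\rr\rhobar)\ge\delta$ is at most $\log(1+\Lambda_m)/\delta$.

\subsubsection{Independent energies}

Call the energies \emph{independent} if $E_2-E_1,\dots,E_d-E_1$ are linearly independent over the rationals. This holds for almost every spectrum and implies nondegenerate gaps. For $0<a\le1$ define
\begin{equation}
\Phi(a)=\log a+(\log\Gamma)'(1+1/a).
\end{equation}
Then $\Phi(1)=1-\gamma\approx0.423$, where $\gamma$ is Euler's constant.

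\begin{thm}\label{thm:sharp}
For independent energies and every state,
\begin{align}
\Delta_m&\le(1-\gamma)\min\big\{1,\sqrt{m/d_2}\big\},\label{eq:sharp1}\\
\Delta_m&\le\Phi(\Lambda_m)\le\Lambda_m/2.\label{eq:sharp2}
\end{align}
For each $a\in(0,1]$ there is a sequence of such systems with $m/d_2\to a^2$ and $\Delta_m\to(1-\gamma)a$. For each integer $r\ge1$ there is one with $\Lambda_m=1/r$ and $\Delta_m\to\Phi(1/r)$.
\end{thm}

See Proofs~\ref{pf:sharp}--\ref{pf:attain}. For independent energies, \eqref{eq:sharp1} is thus the optimal replacement for \eqref{eq:old} as a function of $m/d_2$. The same examples show that the order $\sqrt{m/d_2}$ in \eqref{eq:bit} is optimal.

\section{Special cases and limits}\label{sec:cases}

\begin{enumerate}
\item \emph{Equal populations.} Take $d$ equally populated levels, nondegenerate gaps, and $T=\infty$. The bound \eqref{eq:old} is small when $m\log m\ll\sqrt d$, and \eqref{eq:meier} when $m\log^2m\ll d$. By \eqref{eq:order}, the true deficit of a pure state is of order $m/d$ for all $2\le m\le d$. For $d=10^4$ and $m=100$, the bounds \eqref{eq:old}, \eqref{eq:meier}, and \eqref{eq:bit} are about $1.78$, $0.43$, and $0.01$. Pairing $198$ levels disjointly shows that $\Delta_m\ge0.003$ for a pure state.

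\item \emph{Degenerate gaps.} At most $(m-1)N$ pairs have gaps in $m-1$ windows. Charging each weight to one member of its pair gives
\[
K_m(T)\le\Lambda_{(m-1)N}\le\sqrt{mN/d_2}.
\]
At $T=\infty$, \eqref{eq:up} therefore recovers \eqref{eq:meier} up to a constant factor. It can be far stronger. Suppose the gaps become nondegenerate after deleting levels of total population $\mu$. The same charging gives $K_m(\infty)\le\Lambda_m+\mu$, however large $N$ is.

\item \emph{Clocks.} The logarithm in \eqref{eq:up} cannot be removed, even for small $K_m$. Spread population $\mu<1$ evenly over $m-1$ equally spaced levels, and put the rest on one further level. At $T=\infty$ we have $b\le m-1$ and $K_m\le\mu$, while a pure state has (see Proof~\ref{pf:clock})
\begin{equation}\label{eq:clock}
\Delta_m\ge\mu\,[\log(m-1)-5].
\end{equation}

\item \emph{Equilibration times.} Let the state be pure with $\lambda_1\le\frac14$, and let the populated energies lie in an interval of length $W$. For every such spectrum and finite $T$ (see Proof~\ref{pf:time}),
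\begin{equation}\label{eq:time}
\Delta_m(T)\ge\frac1{160}\min\Big\{1,\frac{m-1}{8\lambda_1(1+WT)}\Big\}.
\end{equation}
With $d\ge4$ equal populations, a deficit $\epsilon<1/160$ thus requires $1+WT\ge(m-1)d/(1280\epsilon)$. Conversely, for odd prime $d$ there are spectra in such an interval for which equal populations give
\begin{equation}\label{eq:time2}
\Delta_m(T)\le\frac{14m}{d}+\frac{28md}{WT}.
\end{equation}
So for $m\ll d$ and fixed small $\epsilon$, equilibrating all $m$-outcome measurements takes at least of order $m$ times the Heisenberg time $d/W$, and some spectra achieve this.
\end{enumerate}

\section{Conclusions}\label{sec:conc}

For pure states, the resonant mass gives a necessary and sufficient condition for all $m$-outcome measurements to equilibrate over a given time. It also determines the worst entropy deficit up to a logarithm.

Several earlier results anticipate parts of this picture. Reimann and Kastner~\cite{reimannkastner} bounded fluctuations of expectation values by the second largest population, which is our $R_2$. Mark \textit{et al.}~\cite{mark} found the value $1-\gamma$ for the information that a complete measurement carries about time, using Porter--Thomas statistics. The same constant arises in the theory of subentropy~\cite{jrw}. Theorem~\ref{thm:sharp} makes it a nonasymptotic bound for all POVMs and adds the dependence on $m$. The $\log2$ in \eqref{eq:bit} has the same second-moment origin as in uncertainty relations for 2-designs~\cite{ballester}. Two-outcome measurements that stay out of equilibrium for a time proportional to the dimension were constructed in~\cite{ght,malabarba}, and \eqref{eq:time} adds the factor $m$.

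Other work addresses different quantities. Finite-time bounds for particular observables, based on weighted distributions of gaps, appear in~\cite{garcia,cwiklinski}. Varizi \textit{et al.}~\cite{varizi} prove equilibration for differentiable functions of expectation values. Meier \textit{et al.}~\cite{meier} bound the absolute fluctuations of Shannon entropy, of which \eqref{eq:meier} is one consequence. Our improvement concerns that consequence.

Some questions remain. We have not estimated the static term in \eqref{eq:split}. The measurements in our lower bounds are tailored to the state, and local ones may equilibrate much sooner. Finally, for nondegenerate gaps the supremum of $\Delta_m$ over all systems and all $m$ lies between $1-\gamma$ and $\log2$, and we have not determined it.

\appendix
\section{Proofs}\label{app}

For $u\ge0$ and $v>0$ let $I(u\rr v)=u\log(u/v)-u+v$, and let $I(0\rr0)=0$. Then $0\le I(u\rr v)\le(u-v)^2/v$, and $D_M(\rho(t)\rr\rhobar)=\sum_xI(p_x\rr q_x)$. We write $\sinc y=(\sin y)/y$, and $K=K_m(T)$.

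\begin{proofy}[reduction to a pure state]\label{pf:red}
We follow Short~\cite{short}. Let $\ket\Psi$ purify $\rho$. The vectors $\ket j=\lambda_j^{-1/2}(P_j\otimes\one)\ket\Psi$ are orthonormal. Put
\[
\ket{\psi(t)}=\sum_j\sqrt{\lambda_j}\,e^{-iE_jt}\ket j,\qquad\omega=\sum_j\lambda_j\ketbra j .
\]
These have reduced states $\rho(t)$ and $\rhobar$. Compressing $M_x\otimes\one$ to the span of the $\ket j$ gives a POVM on $\mathbb C^d$, again called $M$, with $p_x=\bra{\psi(t)}M_x\ket{\psi(t)}$ and $q_x=\tr M_x\omega$. So upper bounds need only be proved in this model.

If $\rho$ is pure, no ancilla is needed. Every POVM on $\mathbb C^d$ then extends to the original space, by adding the projector onto the orthogonal complement to one element. So lower bounds in the model apply to pure states.\qed
\end{proofy}

\begin{proofy}[variance estimates]\label{pf:var}
We first need a standard type of mean value inequality (compare~\cite{shortfarrelly,malabarba}). Partition the real line into cells $J_l=[l/T,(l+1)/T)$, or into points if $T=\infty$. For any finite sum $F(t)=\sum_\alpha f_\alpha e^{-iG_\alpha t}$,
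\begin{equation}\label{eq:sieve}
\av{|F|^2}\le c_T\sum_ls_l^2,\qquad s_l=\sum_{G_\alpha\in J_l}|f_\alpha|.
\end{equation}
For $T=\infty$ this follows from orthogonality. For finite $T$, use $\sinc^2(t/T)\ge0.91$ on $|t|\le T/2$, and
\[
\frac1T\int_{\mathbb R}\sinc^2(t/T)\,e^{-iGt}dt=\pi\,(1-|G|T/2)_+ .
\]
If $G$ is a difference of frequencies from $J_l$ and $J_{l'}$, the right side is at most $\pi$ for $|l-l'|\le1$, at most $\pi/2$ for $|l-l'|=2$, and zero otherwise. Applying $s_ls_{l'}\le(s_l^2+s_{l'}^2)/2$ gives the constant $4\pi/0.91<14$.

Next, if $m$ positive operators $B_x$ sum to $\Omega$, whose eigenvalues are $\Omega_1\ge\Omega_2\ge\dots$, then
\begin{equation}\label{eq:fan}
\sum_x\|B_x\|\le\Omega_1+\dots+\Omega_m.
\end{equation}
Indeed, choose a top eigenvector of each $B_x$ and let $\Pi$ project onto their span. Then $\|B_x\|\le\tr\Pi B_x$. Since $\Pi$ has rank at most $m$, $\tr\Pi\Omega$ is at most the right side.

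Now let $A$ be a set of levels, with population $\mu_A=\sum_{j\in A}\lambda_j$. Let $\psi_A(t)$ and $\omega_A$ be the unnormalized restrictions of $\psi(t)$ and $\omega$, and let $p_x^A$ and $q_x^A$ be their outcome weights. Each family of weights sums to $\mu_A$. Define
\begin{align*}
\chi_A&=\sum_x\av{(p_x^A-q_x^A)^2}/q_x^A,\\
\kappa_A&=\max_J\sum_{\substack{j\ne k\in A\\E_j-E_k\in J}}\theta_{jk},\qquad\theta_{jk}=\frac{2\lambda_j\lambda_k}{\lambda_j+\lambda_k}.
\end{align*}
Here $J$ ranges over windows, and terms with $q_x^A=0$ are omitted. If $A$ is empty, all these quantities and the terms bounded below are taken to be zero. Since $\sum_x\av{(p^A_x)^2}/q^A_x=\mu_A+\chi_A$, Jensen's inequality for the measure $p_x^A(t)/\mu_A$ on outcomes and times gives
\begin{equation}\label{eq:jensen}
\sum_x\av{I(p_x^A\rr q_x^A)}\le\mu_A\log(1+\chi_A/\mu_A)\le\chi_A .
\end{equation}

Compress $M$ to the span of $A$, and put $B_x=\omega_A^{1/2}M_x\omega_A^{1/2}$. Then $\tr B_x=q_x^A$, $\sum_xB_x=\omega_A$, and
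\[
p_x^A-q_x^A=\sum_{j\ne k}(B_x)_{kj}\,e^{-i(E_j-E_k)t}.
\]
We apply \eqref{eq:sieve}, and Cauchy--Schwarz within each cell, in two ways.

First, a cell contains at most $N$ terms, so
\begin{equation}\label{eq:chi1}
\chi_A\le c_TN\sum_x\frac{\sum_{j\ne k}|(B_x)_{kj}|^2}{q_x^A}\le c_TN\sum_x\|B_x\|,
\end{equation}
where we used $\tr B_x^2\le\|B_x\|\,q_x^A$.

Second, write $\lambda_j\lambda_k=\theta_{jk}(\lambda_j+\lambda_k)/2$. Then $\av{(p_x^A-q_x^A)^2}$ is at most $c_T\kappa_A$ times
\begin{align*}
\sum_{j\ne k}\frac{\lambda_j+\lambda_k}2|(M_x)_{kj}|^2
&=\sum_j\lambda_j\big[(M_x^2)_{jj}-((M_x)_{jj})^2\big]\\
&\le q_x^A-(q_x^A)^2/\mu_A .
\end{align*}
The last step uses $M_x^2\le M_x$ and Cauchy--Schwarz. Dividing by $q_x^A$ and summing over $x$,
\begin{equation}\label{eq:chi2}
\chi_A\le c_T(m-1)\kappa_A .
\end{equation}

In the sum defining $\kappa_A$, each level occurs at most $n$ times in each position, and $\theta_{jk}\le(\lambda_j+\lambda_k)/2$. Hence $\kappa_A\le n\mu_A$. Also $\sum_x\|B_x\|\le\mu_A$. So \eqref{eq:chi1} and \eqref{eq:chi2} together give
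\begin{equation}\label{eq:chi3}
\chi_A\le c_T\,b\,\mu_A .
\end{equation}
\qed
\end{proofy}

\begin{proofy}[removal of resonant levels]\label{pf:del}
We show that the levels split into two sets $A$ and $C$ with
\begin{equation}\label{eq:del}
\mu_C\le8K,\qquad\kappa_A\le\frac{8K}{m-1}.
\end{equation}

The construction is greedy. Keep a list of unspent populations $r_j$, initially $\lambda_j$. Call a pairing \emph{affordable} if it obeys \eqref{eq:cap} with $r_j$ in place of $\lambda_j$. To \emph{spend} it is to subtract $\sum_kw_{jk}$ from each $r_j$.

First spend a pairing $w^0$ of maximal mass among those with gaps in $[0,1/T]$. (It is zero if $T=\infty$.) Then, for $i=1,\dots,m-1$, spend an affordable pairing $w^i$ of maximal mass among those with gaps in a single window, the window being chosen freely each time. From now on $r$ is the final list.

Both $w^0$ and $w^1+\dots+w^{m-1}$ are admissible in the definition of $K$, so each has mass at most $K$. A pairing spends twice its mass, so $\sum_j(\lambda_j-r_j)\le4K$. Let $C=\{j:r_j<\lambda_j/2\}$ and let $A$ be its complement. Then $\mu_C\le8K$.

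The construction has two further properties.
\begin{enumerate}
\item[(i)] Any two levels in $A$ have gap greater than $1/T$. Otherwise $w^0$ could be increased on that pair, since both have unspent population.
\item[(ii)] A single-window pairing $w$ that is affordable at the end has $|w|\le K/(m-1)$. It was affordable at every step, so $|w|\le|w^i|$ for $i=1,\dots,m-1$.
\end{enumerate}

Fix a window $J$, and consider the ordered pairs $j\ne k$ in $A$ with $E_j-E_k\in J$. By (i), each level occurs at most once as $j$ and at most once as $k$. Also by (i), these differences all have the same sign. So no unordered pair occurs twice, and the gaps lie in one window, either $J$ or $-J$.

The weights $w_{jk}=\frac12\min\{r_j,r_k\}$ on these pairs thus form an affordable single-window pairing. Moreover,
\[
\theta_{jk}\le2\min\{\lambda_j,\lambda_k\}\le4\min\{r_j,r_k\}=8w_{jk}.
\]
Summing and using (ii) proves \eqref{eq:del}.\qed
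\end{proofy}

\begin{proofy}[of Eqs.~\eqref{eq:up} and \eqref{eq:upH}]\label{pf:up}
Take $A,C$ from Proof~\ref{pf:del}. By \eqref{eq:chi2} and \eqref{eq:del}, $\chi_A\le112K$.

Fix $x$ and $t$, and drop them from the notation. We have $q=q^A+q^C$ and $p=s+u$, where
\[
s=p^A+p^C,\qquad u=2\operatorname{Re}\bra{\psi_A}M\ket{\psi_C}.
\]
Positivity of $M$ gives $u^2\le4p^Ap^C\le s^2$. For $s>0$, direct expansion shows that
\begin{multline*}
I(s+u\rr q)+I(s-u\rr q)\\=2I(s\rr q)+I(s+u\rr s)+I(s-u\rr s).
\end{multline*}
The second term on the left is nonnegative. The last two on the right total at most $2u^2/s\le8p^C$. The log-sum inequality gives $I(s\rr q)\le I(p^A\rr q^A)+I(p^C\rr q^C)$. Hence
\[
I(p\rr q)\le2I(p^A\rr q^A)+2I(p^C\rr q^C)+8p^C,
\]
which is also clear when $s=0$.

Sum over $x$ and average over $t$. Using \eqref{eq:jensen} for both sets, and \eqref{eq:chi3} for $C$,
\begin{align*}
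\av{D_M(\rho(t)\rr\rhobar)}&\le2\chi_A+2\mu_C\log(1+14b)+8\mu_C\\
&\le\big[288+16\log(15b)\big]K .
\end{align*}
Since $16\log15<44$, this proves \eqref{eq:up}.

For \eqref{eq:upH}, note that $\sqrt{p_x}=\|M_x^{1/2}\psi\|$, so that $|\sqrt{p_x}-\sqrt{p_x^A}|\le\sqrt{p_x^C}$. The same inequality holds for $q$. Taking Euclidean norms over $x$,
\[
\|\sqrt p-\sqrt q\|\le\|\sqrt{p^A}-\sqrt{q^A}\|+2\sqrt{\mu_C}.
\]
Square, average, and use $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$. This gives $\DH_m(T)\le2\cdot112K+8\mu_C\le288K$.\qed
\end{proofy}

\begin{proofy}[of the lower bounds in Theorem~\ref{thm:main}]\label{pf:low}
Let $w$ attain $K$. Assign each pair with $w_{jk}>0$ to one of the windows $x=1,\dots,m-1$ that contains its gap $G_{jk}$. Define
\[
\ket{v_{jk}}=\sqrt{\frac{w_{jk}}2}\Big(\frac{\ket j}{\sqrt{\lambda_j}}+\frac{\ket k}{\sqrt{\lambda_k}}\Big),
\]
and let $M_x$ be the sum of $\ketbra{v_{jk}}$ over pairs assigned to $x$. We have
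\[
\ketbra{v_{jk}}\le w_{jk}\big(\ketbra j/\lambda_j+\ketbra k/\lambda_k\big).
\]
By \eqref{eq:cap}, therefore, $\sum_{x<m}M_x\le\one$, and one more element completes a POVM.

For $x<m$, with sums over the pairs assigned to $x$,
\[
q_x=\sum w_{jk},\qquad p_x(t)=\sum w_{jk}(1+\cos G_{jk}t).
\]
So $\sum_{x<m}q_x=K$ and $p_x=q_x(1+F_x)$, where $F_x$ is a convex combination of cosines with frequencies in one window. For two such frequencies and finite $T$,
\begin{align*}
2\av{\cos Gt\cos G't}&=\sinc\tfrac{(G-G')T}2+\sinc\tfrac{(G+G')T}2\\
&\ge\sinc\tfrac12-\tfrac1\pi>0.6 .
\end{align*}
Thus $\av{F_x^2}\ge0.3$. For $T=\infty$, $F_x$ is a single cosine and the average is $\frac12$.

For $|F|\le1$ one has $I(1+F\rr1)\ge F^2/3$ and $(\sqrt{1+F}-1)^2\ge F^2/6$. Multiplying by $q_x$, summing, and discarding the nonnegative term $x=m$ proves \eqref{eq:low}. At $T=\infty$ we can instead use that the mean of $(1+\cos y)\log(1+\cos y)$ over a period is $1-\log2$.\qed
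\end{proofy}

\begin{proofy}[of Theorem~\ref{thm:gaps}]\label{pf:gaps}
Let $A$ contain all levels. By \eqref{eq:jensen}, $\av{D_M(\rho(t)\rr\rhobar)}\le\log(1+\chi_A)$. By \eqref{eq:fan} and \eqref{eq:chi1}, $\chi_A\le c_TN\Lambda_m$.

To remove $\lambda_1$, separate the first level and write
\[
B_x=\begin{pmatrix}\beta&v^\dagger\\v&B_x'\end{pmatrix}\ge0 .
\]
Positivity gives $\|v\|^4\le\beta\,v^\dagger B_x'v$, so $\|v\|^2\le\beta\|B_x'\|$. Therefore
\[
\sum_{j\ne k}|(B_x)_{kj}|^2\le\|B_x'\|\,(2\beta+\tr B_x')\le2\|B_x'\|\,q_x .
\]
The $B_x'$ sum to $\operatorname{diag}(\lambda_2,\dots,\lambda_d)$. The first inequality in \eqref{eq:chi1}, together with \eqref{eq:fan}, now gives
\[
\chi_A\le2c_TN(\lambda_2+\dots+\lambda_{m+1})\le4c_TNR_m .
\]
This proves \eqref{eq:gaps}, and with it \eqref{eq:bit} and the upper bound in \eqref{eq:order}.

The weights $w_{k-1,k}=\lambda_k/2$, for $2\le k\le\min\{m,d\}$, form a pairing with at most $m-1$ gaps. Hence $K_m(\infty)\ge R_m/2$. For pure states Theorem~\ref{thm:main} gives $\Delta_m\ge\frac12(1-\log2)R_m\ge R_m/7$.\qed
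\end{proofy}

\begin{proofy}[of Eqs.~\eqref{eq:sharp1} and \eqref{eq:sharp2}]\label{pf:sharp}
By the Kronecker--Weyl theorem, the relative phases $e^{-i(E_j-E_1)t}$ equidistribute on the torus. So in time averages we may replace $p_x$ by $\xi^\dagger B_x\xi$, where the $\xi_j$ are independent and uniform on the unit circle, and $B_x=\omega^{1/2}M_x\omega^{1/2}$. With $\Ent X=\EE\,I(X\rr\EE X)$,
\[
\overline{D_M(\rho\rr\rhobar)}=\sum_x\Ent(\xi^\dagger B_x\xi).
\]
We claim that for $B\ge0$, with $q=\tr B>0$ and $a=\tr B^2/q^2$,
\begin{equation}\label{eq:ent}
\Ent(\xi^\dagger B\xi)\le q\,\Phi(a).
\end{equation}

\emph{Comparison with Gaussians.} We use the bisubharmonic function method of Baernstein and Culverhouse~\cite{bc}. For $c>0$ let $F(z)=(c+|z|^2)\log(c+|z|^2)$ on $\mathbb C$, and let $L=\partial_z\partial_{\bar z}$. On functions of $u=|z|^2$, $L$ acts as $\partial_uu\,\partial_u$. Thus
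\[
LF=1+\log(c+u)+\frac u{c+u},\qquad L^2F=\frac{2c^2}{(c+u)^3},
\]
so $LF$ is subharmonic. Let $f(s)$ be the mean of $F$ on the circle of radius $\sqrt s$ about a fixed point $\zeta$. By Green's formula, $f'(s)$ is the mean of $LF$ on the enclosed disc. Disc means of a subharmonic function are nondecreasing in the radius, so $f$ is convex. This persists in the limit $c\to0$.

Write $\xi^\dagger B\xi=\|\sum_j\xi_jv_j\|^2$, with $v_j$ the columns of $B^{1/2}$. Conditioned on all variables but $\xi_j$, this has the form $c+|\zeta+\|v_j\|\xi_j|^2$ with $c\ge0$. Replace $\xi_j$ by the complex Gaussian $\sqrt{Y_j}\,\xi_j$, where $Y_j$ is an independent exponential variable of mean one. The mean of the quadratic form $X$ is unchanged. By convexity of $f$ and Jensen's inequality, $\EE X\log X$ does not decrease.

Do this for each $j$ in turn, and use unitary invariance of the Gaussian vector. We obtain $\Ent(\xi^\dagger B\xi)\le\Ent X$, where now $X=\sum_i\beta_iY_i$ and the $\beta_i$ are the nonzero eigenvalues of $B$.

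\emph{Comparison with a gamma variable.} For $y\ge0$,
\[
I(y\rr q)=\int_0^\infty\big[e^{-sy}-e^{-sq}+s(y-q)e^{-sq}\big]\frac{ds}{s^2}.
\]
Indeed, both sides vanish to first order at $y=q$ and have second derivative $1/y$. The integrand is nonnegative, so for any $X\ge0$ of mean $q$,
\begin{equation}\label{eq:laplace}
\Ent X=\int_0^\infty\big(\EE e^{-sX}-e^{-sq}\big)\frac{ds}{s^2}.
\end{equation}
The function $\beta\mapsto\beta^{-1}\log(1+s\beta)=\int_0^s(1+u\beta)^{-1}du$ is convex. Jensen's inequality with weights $\beta_i/q$ gives
\[
\EE e^{-sX}=\prod_i(1+s\beta_i)^{-1}\le(1+saq)^{-1/a}.
\]
The right side is the Laplace transform of a gamma variable of shape $1/a$ and mean $q$. For that variable, direct integration gives $\Ent=q\,\Phi(a)$. Together with \eqref{eq:laplace}, this proves \eqref{eq:ent}.

\emph{Summation.} The standard integral formula for the digamma function gives
\[
\Phi(a)=\int_0^\infty\Big(1-\frac{au}{e^{au}-1}\Big)e^{-u}\frac{du}u .
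\]
The function $y/(e^y-1)$ is decreasing and convex, with value $1$ and slope $-\frac12$ at zero. So $\Phi$ is increasing and concave, and $\Phi(a)\le a/2$. On $(0,1]$ it follows that
\[
\Phi'(a)\ge\Phi'(1)=2-\frac{\pi^2}6>\frac14\ge\frac{\Phi(a)}{2a}.
\]
Hence $\Phi(a)/\sqrt a$ is increasing, and $\Phi(a)\le(1-\gamma)\sqrt a$.

Let $a_x=\tr B_x^2/q_x^2$. By \eqref{eq:fan}, $\sum_xq_xa_x\le\sum_x\|B_x\|\le\Lambda_m$. Concavity then gives $\sum_xq_x\Phi(a_x)\le\Phi(\Lambda_m)$, which proves \eqref{eq:sharp2} and the bound $\Delta_m\le1-\gamma$. Finally, $\tr B_xB_y\ge0$ implies $\sum_x\tr B_x^2\le\tr\omega^2$, so
\[
\sum_xq_x\sqrt{a_x}=\sum_x\sqrt{\tr B_x^2}\le\sqrt{m/d_2}.
\]
This completes the proof of \eqref{eq:sharp1}.\qed
\end{proofy}

\begin{proofy}[of sharpness in Theorem~\ref{thm:sharp}]\label{pf:attain}
Let $Z_\ell=|\xi_1+\dots+\xi_\ell|^2/\ell$. By the central limit theorem, $Z_\ell$ tends in law to an exponential variable of mean one. Since $\EE Z_\ell^2\le2$, uniform integrability shows that $\Ent$ of a sum of $r$ independent copies of $Z_\ell$ tends to $r\,\Phi(1/r)$. In both examples below, take a pure state and any independent energies, and let $m\to\infty$.

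Give $m-1$ levels population $a/(m-1)$ each, and spread $1-a$ evenly over $m^2$ further levels. Then $m/d_2\to a^2$. Measure the discrete Fourier basis of the first $m-1$ levels, with one more outcome for the rest. The deficit is $a\Ent Z_{m-1}\to(1-\gamma)a$.

Next take $r$ blocks of $m$ levels, all equally populated, so that $\Lambda_m=1/r$. Let $M_x$ be the sum over blocks of the projector onto the $x$th Fourier vector of the block. Each $p_x$ is distributed as $1/(rm)$ times a sum of $r$ independent copies of $Z_m$. The deficit therefore tends to $\Phi(1/r)$.

In both cases the upper bounds show that $\Delta_m$ has the same limit.\qed
\end{proofy}

\begin{proofy}[of Eq.~\eqref{eq:clock}]\label{pf:clock}
Every pair contains one of the $\ell=m-1$ equally spaced levels, so $K_m\le\mu$. Take their spacing to be one. Measure their Fourier basis, with one more outcome for the remaining level. The $\ell$ Fourier outcomes have $q_x=\mu/\ell$ and $p_x=\mu f_x$, where
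\[
f_x=\frac{\sin^2\pi\delta_x}{\ell^2\sin^2(\pi\delta_x/\ell)}\le\min\Big\{1,\frac1{4\delta_x^2}\Big\}
\]
and $\delta_x$ is the distance from $x$ to $\ell t/2\pi$ modulo $\ell$. Each interval $[k,k+1)$ contains at most two of the $\delta_x$. So
\[
\sum_xf_x^{2/3}\le2+2\sum_{k\ge1}(2k)^{-4/3}<5 .
\]
Shannon entropy is at most the R\'enyi entropy of order $2/3$, so $-\sum_xf_x\log f_x\le3\log5<5$. Hence $D_M(\rho(t)\rr\rhobar)\ge\mu(\log\ell-5)$ at all times.\qed
\end{proofy}

\begin{proofy}[of Eqs.~\eqref{eq:time} and \eqref{eq:time2}]\label{pf:time}
If $K\ge1/16$, then \eqref{eq:time} follows from \eqref{eq:low}. Otherwise the set $A$ in \eqref{eq:del} has $\mu_A\ge\frac12$. Since $\theta_{jk}\ge\lambda_j\lambda_k/\lambda_1$ and $\lambda_1\le\frac14$,
\[
\sum_{j<k\in A}\theta_{jk}\ge\frac{\mu_A(\mu_A-\lambda_1)}{2\lambda_1}\ge\frac1{16\lambda_1}.
\]
The gaps are covered by at most $1+WT$ windows, so $\kappa_A\ge1/[16\lambda_1(1+WT)]$. By \eqref{eq:del},
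\[
K\ge\frac{m-1}{128\,\lambda_1(1+WT)},
\]
and \eqref{eq:low} again gives \eqref{eq:time}.

For an odd prime $d$, the integers $2dj+(j^2\bmod d)$, with $0\le j<d$, lie in $[0,2d^2]$ and their nonzero differences are all distinct~\cite{et}. Multiply them by $W/2d^2$ to obtain the energies. Then $N\le1+2d^2/(WT)$. Equal populations have $\Lambda_m\le m/d$, so \eqref{eq:gaps} gives \eqref{eq:time2}.\qed
\end{proofy}

\end{document}
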